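\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\DD}{{\mathcal{D}}}
\newcommand{\EE}{{\mathcal{E}}}
\newcommand{\GG}{{\mathcal{G}}}
\newcommand{\LL}{{\mathcal{L}}}
\newcommand{\NN}{{\mathcal{N}}}
\newcommand{\PP}{{\mathcal{P}}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\LARGE \bf Line-independent voltage stabilization in DC microgrids:
a short proof based on left eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Tucci, Riverso and Ferrari-Trecate on a linear model
of DC microgrids (mGs), in which Distributed Generation Units (DGUs) feed
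current loads and are joined by resistive lines. The theorem states that a
connected mG is asymptotically stable if every DGU has a nonzero integral gain
and satisfies a local, non-strict Lyapunov inequality with a suitably scaled
block-diagonal matrix. We give a short, self-contained proof of the full
statement. Its key step is to work with the transpose of the closed-loop
matrix. A single identity then forces one entry per DGU of any non-decaying
eigenvector to vanish, and the other entries vanish by substitution. The proof
uses no invariance principle, no kernel computation, no explicit description
of the admissible gains and no connectivity assumption.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a DC mG, converter-interfaced sources supply loads and exchange power over
a network of lines. The first task of the control system is to keep voltages
stable. Since units may join or leave during operation, one would like to
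obtain this property from tests that each DGU can run on its own.

Plug-and-Play (PnP) regulators for this purpose were introduced in
\cite{Tucci2016}, where a local test involves the DGU and the lines attached
to it. Tucci, Riverso and Ferrari-Trecate \cite{TRF} removed the dependence on
the lines. Their main result, \cite[Theorem~1]{TRF}, derives asymptotic
stability of the mG from a $3\times3$ Lyapunov inequality and a nonzero
integral gain at each DGU. The difficulty is that these inequalities can never
be strict. In \cite{TRF} it is overcome through four preparatory propositions
and a two-stage computation of the invariant set in LaSalle's theorem.

Later contributions have widened the scope of the result. LaSalle's theorem is
again the final step for clusters of DC mGs \cite{Han2017}, for AC mGs
\cite{TucciAC}, and in the passivity-based analysis of \cite{Nahata2020},
which builds on \cite{Soloperto2018} and covers dynamic lines and nonlinear
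loads. In \cite{Han2017,Nahata2020}, the local tests take the form of explicit
inequalities on the gains. Other decentralized certificates have been obtained
from port-Hamiltonian design \cite{Strehle2020}, Lyapunov and $L_2$-gain
analysis \cite{Sadabadi2021}, and frequency-domain conditions \cite{Laib2021}.

In this paper, we prove \cite[Theorem~1]{TRF} in two short steps of linear
algebra. The first one rewrites the local inequality in terms of the inverse
of the Lyapunov matrix, which leaves a single nonzero entry. This sparsity
pattern is due to Tucci and Ferrari-Trecate, who found it for AC mGs
\cite[Proposition~3]{TucciAC}. Their paper is the closest to ours. It exploits
the pattern for computing controllers, and proves stability by a LaSalle
analysis of the original system. The second step is the classical eigenvector
argument for non-strict Lyapunov inequalities, which rests on the Hautus
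controllability test \cite{Hautus1969,Zhou1996}. Our contribution is to apply
this argument to the \emph{transpose} of the closed-loop mG matrix. There, the
sparsity pattern reduces the whole invariance analysis to two substitutions,
in which the values of the gains play no role. Both steps are proved in full,
and no result from the cited works is used.

Section~\ref{sec:model} recalls the mG model and Section~\ref{sec:ctrl} the
controllers. The theorem and its complete proof are in
Section~\ref{sec:proof}, and Section~\ref{sec:compare} compares the argument
with earlier ones.

\textbf{Notation.} The transpose and the conjugate transpose of $A$ are $A^T$
and $A^*$. Inequalities between real symmetric matrices are meant in the sense
of quadratic forms. We set $e_1=[1\;0\;0]^T$ and $e_2=[0\;1\;0]^T$, and write
$\bullet$ for matrix entries whose value is not needed.

\section{DC microgrid model}
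\label{sec:model}
We use the model of \cite{TRF}. The DGUs are the nodes $\DD=\{1,\dots,N\}$ of
an undirected graph $\GG_{el}$, whose edges $\EE$ are the power lines. Line
$\{i,j\}$ has resistance $R_{ij}=R_{ji}>0$, and $\NN_i$ is the set of
neighbors of node $i$. DGU $i$ obeys
\begin{equation}
\label{eq:DGU}
\left\lbrace
\begin{aligned}
C_{ti}\dot V_i &= I_{ti}-\sum_{j\in\NN_i}\frac{V_i-V_j}{R_{ij}}-I_{Li}\\
L_{ti}\dot I_{ti} &= -V_i-R_{ti}I_{ti}+V_{ti}
\end{aligned}
\right.
\end{equation}
Here $V_i$ is the voltage to be regulated, $I_{ti}$ the filter current,
$V_{ti}$ the converter command and $I_{Li}$ an exogenous load current. The
filter parameters $R_{ti}$, $L_{ti}$ and $C_{ti}$ are positive.

The sum in \eqref{eq:DGU} equals $(\LL V)_i$, where $V=[V_1\;\cdots\;V_N]^T$
and $\LL=\LL^T$ is the Laplacian of $\GG_{el}$ with weights $1/R_{ij}$.
Pairing the two terms contributed by each line gives
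\begin{equation}
\label{eq:lap}
\alpha^*\LL\alpha=\sum_{\{i,j\}\in\EE}\frac{|\alpha_i-\alpha_j|^2}{R_{ij}}\geq0
\qquad\forall\alpha\in\Cset^N.
\end{equation}

\section{Stability under local voltage controllers}
\subsection{Local controllers and closed-loop dynamics}
\label{sec:ctrl}
Each DGU tracks its reference $V_{ref,i}$ by means of an integrator and a
local state feedback,
\begin{equation}
\label{eq:ctrl}
\dot v_i=V_{ref,i}-V_i,\qquad
V_{ti}=k_{1,i}V_i+k_{2,i}I_{ti}+k_{3,i}v_i .
\end{equation}
The closed loop is linear, so the inputs $I_{Li}$ and $V_{ref,i}$ do not
affect its stability and we set them to zero. With
$\hat x_{[i]}=[V_i\;I_{ti}\;v_i]^T$, equations \eqref{eq:DGU} and
\eqref{eq:ctrl} become
\begin{equation}
\label{eq:closed}
\dot{\hat x}_{[i]}=F_i\hat x_{[i]}-\frac{(\LL V)_i}{C_{ti}}\,e_1,
\qquad
F_i=\begin{bmatrix}0&1/C_{ti}&0\\ a_i&b_i&c_i\\ -1&0&0\end{bmatrix},
\qquad i\in\DD,
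\end{equation}
where $a_i=(k_{1,i}-1)/L_{ti}$, $b_i=(k_{2,i}-R_{ti})/L_{ti}$ and
$c_i=k_{3,i}/L_{ti}$. Let $\mbf F\in\Rset^{3N\times3N}$ be the state matrix of
\eqref{eq:closed}, called $\mbf{\hat A}+\mbf{\hat B}\mbf K$ in \cite{TRF}.
With $\delta_{ij}$ the Kronecker symbol, its $3\times3$ blocks are
\begin{equation}
\label{eq:blocks}
\mbf F_{ij}=\delta_{ij}F_i-\frac{\LL_{ij}}{C_{ti}}\,e_1e_1^T .
\end{equation}

\subsection{Stability conditions and proof of the main theorem}
\label{sec:proof}
The design conditions below are Assumptions 1 and 2 and inequality (13) of
\cite{TRF}.

\begin{assum}
\label{ass:local}
For each $i\in\DD$, there are $\eta_i\in\Rset$ and a symmetric matrix
$\PP_{22,i}\in\Rset^{2\times2}$ such that
\begin{equation*}
P_i=\begin{bmatrix}\eta_i&0\\0&\PP_{22,i}\end{bmatrix}>0
\qquad\text{and}\qquad
Q_i=F_i^TP_i+P_iF_i\leq0 .
\end{equation*}
\end{assum}

\begin{assum}
\label{ass:ratio}
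There is $\bar\sigma>0$ such that $\eta_i=\bar\sigma C_{ti}$ for all
$i\in\DD$.
\end{assum}

We first restate the local inequality in terms of
$Y_i=P_i^{-1}=\diag(\eta_i^{-1},\PP_{22,i}^{-1})>0$.

\begin{prop}
\label{pr:local}
If Assumption~\ref{ass:local} holds and $k_{3,i}\neq0$, there is $\rho_i>0$
such that
\begin{equation}
\label{eq:local}
F_iY_i+Y_iF_i^T=\diag(0,-\rho_i,0).
\end{equation}
\end{prop}
\begin{proof}
The zero entries of $F_i$ and $Y_i$ give
\begin{equation*}
F_iY_i=\begin{bmatrix}0&\bullet&\bullet\\ \bullet&g&h\\ \bullet&0&0\end{bmatrix},
\qquad
[\,g\;\;h\,]=[\,b_i\;\;c_i\,]\,\PP_{22,i}^{-1},
\end{equation*}
and $[\,g\;\;h\,]\neq0$ because $c_i\neq0$. The matrix
$S=F_iY_i+(F_iY_i)^T=Y_iQ_iY_i$ is negative semidefinite, with diagonal
$(0,2g,0)$. Hence $S_{kl}^2\leq S_{kk}S_{ll}=0$ whenever $k\neq l$, so $S$ is
diagonal. In particular $h=S_{23}=0$. Therefore $g\neq0$, and $S\leq0$ gives
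$\rho_i=-2g>0$.
\end{proof}

The following statement is \cite[Theorem~1]{TRF}, without the hypothesis that
$\GG_{el}$ is connected.

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{ass:local} and~\ref{ass:ratio} hold, and let
$k_{3,i}\neq0$ for all $i\in\DD$. Then every eigenvalue of $\mbf F$ has
negative real part, that is, the origin of \eqref{eq:closed} is asymptotically
stable.
\end{thm}
\begin{proof}
Since $\mbf F$ and $\mbf F^T$ have the same eigenvalues, it suffices to show
that $\mbf F^Tw=\lambda w$, with $w\in\Cset^{3N}$ and $\re\lambda\geq0$,
implies $w=0$. Write the $i$-th block of $w$ as
$w_i=[\,C_{ti}\alpha_i\;\;\beta_i\;\;\gamma_i\,]^T$, thus defining
$\alpha,\beta,\gamma\in\Cset^N$. By \eqref{eq:blocks} and $\LL=\LL^T$,
\begin{equation}
\label{eq:eig}
\lambda w_i=F_i^Tw_i-(\LL\alpha)_i\,e_1,
\qquad\text{that is,}\qquad
\lambda\begin{bmatrix}C_{ti}\alpha_i\\ \beta_i\\ \gamma_i\end{bmatrix}
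=\begin{bmatrix}a_i\beta_i-\gamma_i-(\LL\alpha)_i\\
\alpha_i+b_i\beta_i\\ c_i\beta_i\end{bmatrix}.
\end{equation}
Multiply \eqref{eq:eig} on the left by $2w_i^*Y_i$, take real parts and sum
over $i$. Assumption~\ref{ass:ratio} gives
$w_i^*Y_ie_1=C_{ti}\alpha_i^*/\eta_i=\alpha_i^*/\bar\sigma$, while
\eqref{eq:local} gives $2\re(w_i^*Y_iF_i^Tw_i)=-\rho_i|\beta_i|^2$. Therefore
\begin{equation}
\label{eq:balance}
2(\re\lambda)\sum_{i\in\DD}w_i^*Y_iw_i
+\sum_{i\in\DD}\rho_i|\beta_i|^2
+\frac{2}{\bar\sigma}\re(\alpha^*\LL\alpha)=0 .
\end{equation}
All terms are nonnegative, the last one by \eqref{eq:lap}. As every $\rho_i$
is positive, $\beta=0$. The second row of \eqref{eq:eig} now gives $\alpha=0$,
and then the first row gives $\gamma=0$. Hence $w=0$.
\end{proof}

The hypothesis on the integral gains cannot be dropped: if $k_{3,i}=0$, the
column of $\mbf F$ associated with $v_i$ is zero, and $\mbf F$ is singular.

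\subsection{Comparison with earlier proofs}
\label{sec:compare}
The benefit of transposing can be read from \eqref{eq:local}, which is
equivalent to $Q_i=-\rho_i(P_ie_2)(P_ie_2)^T$. For the original system, the
local states that dissipate no energy thus form a plane that depends on the
controller. In \cite{TRF}, Propositions~3 and~4 express this plane through the
gains. The proof of Theorem~1 then combines these planes with the kernel of the
Laplacian and imposes invariance twice. Along the way it meets the exceptional
case $a_ib_i=c_i$ (equation (52) there), which has to be excluded through
further relations among the entries of $P_i$.

For the transposed system, the corresponding plane is $\beta_i=0$ for every
admissible controller. Moreover, the gains enter \eqref{eq:eig} only as
coefficients of $\beta_i$, so they disappear once $\beta=0$ and no exceptional
case can arise. The two final substitutions are the Hautus test showing that
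the mG is controllable from the converter commands, a property that state
feedback does not alter. For a single DGU, this controllability is
\cite[Proposition~2]{Tucci2016}.

Another route to Theorem~\ref{thm:main} goes through explicit gain
inequalities, such as those in \cite{Han2017,Nahata2020}. One must then show
that Assumption~\ref{ass:local} and $k_{3,i}\neq0$ imply the inequalities,
verify a Lyapunov function built from the gains, and still determine the
invariant set. The proof above never solves for the gains or for
$\PP_{22,i}$. We also note that \eqref{eq:local} puts each controlled DGU in
port-Hamiltonian form with a diagonal damping matrix. A similar form is
reached in \cite{Strehle2020} by construction of the controller and a change
of coordinates.

\begin{rmk}
The absence of a connectivity hypothesis is a saving in the proof rather than
a new result, since one can also treat each connected component separately
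\cite[Remark~4]{TucciAC}.
\end{rmk}

\begin{rmk}
\label{rmk:RL}
The argument also covers dynamic $RL$ lines, which were treated by passivity
in \cite{Soloperto2018,Nahata2020}. Give each line one state $I_{ij}=-I_{ji}$,
with $L_{ij}\dot I_{ij}=-R_{ij}I_{ij}+V_i-V_j$ and $L_{ij}=L_{ji}>0$, and
replace the sum in \eqref{eq:DGU} with $\sum_{j\in\NN_i}I_{ij}$. Keep the
hypotheses of Theorem~\ref{thm:main}, and suppose that the new closed loop has
an eigenvalue $\lambda$ with $\re\lambda\geq0$. A corresponding eigenvector
satisfies $I_{ij}=(V_i-V_j)/(R_{ij}+\lambda L_{ij})$, so its DGU components
are not all zero. Thus $\lambda$ is an eigenvalue of the matrix
\eqref{eq:blocks} in which $\LL$ has the weights
$1/(R_{ij}+\lambda L_{ij})$. These weights have positive real part, so
$\LL=\LL^T$ and $\re(\alpha^*\LL\alpha)\geq0$ still hold. The proof of
Theorem~\ref{thm:main} uses no other property of $\LL$, and we obtain a
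contradiction.
\end{rmk}

\section{Conclusions}
The stability theorem of \cite{TRF} follows from the local identity
\eqref{eq:local} and the balance \eqref{eq:balance} for left eigenvectors of
the closed-loop matrix. The network enters only through the symmetry and the
nonnegativity of its Laplacian, and for this reason the same proof applies to
$RL$ lines. Being spectral, the argument is confined to linear time-invariant
models. It does not replace the Lyapunov analysis needed for large-signal
results with nonlinear loads.

\end{document}
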